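# Guarding Against Negative Transfer on a Stream of Unlabeled Test Points Has a Logarithmic Price in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A telemonitoring model is fitted once and then applied to unlabeled recordings that arrive one at a time. Transfer learning (TL) can improve such a model. However, Yoon and Li's analysis of their positive TL (PTL) approach shows that the outcome depends on the test design, which is unknown at fitting time. We determine what can still be guaranteed in Gaussian linear regression with $Q$ predictors, a full-rank training design, known noise variance, and one fixed source vector. Each prediction may use all labeled data and the recordings received so far. The expected cumulative squared error must never exceed that of least squares by more than a tolerance $h\in(0,1]$, in units of the noise variance.

Consider test designs whose standardized Gram matrix has norm at most one. If the trace is at most $k\le Q$, the minimax regret against the best transfer weight in hindsight is of order $\min\{k,\log(ek/h)\}$. The upper bound comes from a closed-form rule. Next, suppose that $k$ is large, $Q\ge4k$, and a method must halve the estimation error for a perfect source whenever the trace reaches $k$. Its smallest possible worst-case negative transfer is zero if the design is known in advance and $e^{-\Theta(k)}$ if the design is revealed sequentially. It is $\Theta(\sqrt Q)$ if the method outputs one coefficient vector, as PTL does.

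***Note to Practitioners*—** A model that borrows substantially from other patients and is then frozen can be harmful on an unfavorable series of recordings. This paper gives a rule that revises the amount of borrowing at every recording. The rule needs no new clinical scores and no raw data from other patients. Under the linear Gaussian model, it keeps the total expected harm below a level set by the user. In return, borrowing must start slowly, and we prove that some such delay is unavoidable. The constants are not optimized, and no clinical evaluation is reported.

## I. INTRODUCTION

In remote monitoring of a chronic disease, the test set comes into existence only after the model has been fitted. In Parkinson's disease, for instance, a weekly voice recording is converted into a clinical score. The score has to be reported before the next recording is made, and its true value is usually never observed.

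Labeled data for one patient are scarce, so it is natural to borrow from other patients. Yoon and Li [1] use Bayesian parameter transfer (BPT), which shrinks the target patient's coefficients toward a vector obtained from source patients. For orthogonal designs, they derived the condition under which BPT predicts worse than single learning (SL), i.e., least squares on the target's data. This outcome is called negative transfer. Their PTL algorithm makes it less frequent in experiments by tuning conservatively and screening the sources.

The condition in [1] involves the second moments of the test predictors, which PTL never sees. We therefore ask how far the protection offered by PTL can be improved when the test design is revealed only as monitoring proceeds. Our contributions are the following.

### A. Theory

We prove three lower bounds. The first concerns methods that output one coefficient vector. If such a method halves the estimation error for a perfect source, it multiplies the estimation error by a factor of order at least $\sqrt Q$ for some patient and recording. The second is our main construction. A sequential rule with tolerance $h$ can be denied almost all benefit from a perfect source for order $\min\{Q,\log(1/h)\}$ well-conditioned recordings. The third gives a further logarithmic cost for learning how much to transfer.

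### B. Algorithm

We give a sequential shrinkage rule that matches the last two bounds up to absolute constants. All predictions share one training sample, so their errors can be strongly correlated. The rule keeps its guarantee at every time, for every patient and every test design.

### C. Consequences for Telemonitoring

We obtain the order of the minimax regret. We also compare the unavoidable negative transfer when the test design is known in advance, revealed sequentially, or ignored.

Section II discusses earlier work, and Section III sets up the model. Section IV presents the lower bounds and the algorithm. Section V combines them, and Section VI concludes. The theorems are proved in the Appendix.

## II. RELATED WORK

### A. Guarantees Against Negative Transfer

Such guarantees go back to James and Stein [2], and to Bock [3] for unequal variances. Green and Strawderman [4] and Chen *et al.* [5] used shrinkage to combine data sets. Recently, Wang and Lin [6] and Jing *et al.* [7] proposed closed-form TL estimators with finite-sample dominance guarantees. Both take the loss matrix as an input, which for prediction means knowing the test Gram matrix. The algorithm of [7] is sequential in the sources, not in the test points.

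Brown [8] studied improvement under a whole family of loss weights. Efron and Morris [9] and De Luca and Magnus [10] examined the harm that shrinkage does to individual components or directions. Our Theorem 1 belongs to this line of work.

### B. Sequential Prediction

The closest earlier result is by Gutmann [11]. He showed that Stein's effect disappears in a sequence of independent problems when no estimate may use later observations. Greenshtein *et al.* [12] obtained asymptotic improvements in sequential estimation by empirical Bayes methods. In our problem, all observations are available from the start, and it is the loss that is revealed gradually.

Online learning provides logarithmic regret for regression [13] and methods with bounded regret against a baseline [14]. These methods observe an outcome after every prediction, and our predictor does not. We borrow from this literature the "be the leader" idea [15] of including the current round in the statistic that sets the weight.

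In summary, existing results fix the loss or restrict it in advance, assume independent problems, or rely on feedback. To our knowledge, neither a finite-sample guarantee nor its cost has been established for an arbitrary stream of unlabeled test points.

## III. INTRODUCTION TO THE SEQUENTIAL TRANSFER MODEL

Let $y=Xw+\varepsilon$ collect all $n_{tr}$ labeled observations of the target, including any used for validation. Here $X$ has full column rank $Q$, and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma$ known. Let $\hat w$ be the least squares estimate and $\mu$ a fixed source vector. For test recordings $v_1,v_2,\ldots$, put

$$z=\frac{(X^TX)^{1/2}(\hat w-\mu)}{\sigma},\qquad \theta=\frac{(X^TX)^{1/2}(w-\mu)}{\sigma},\qquad x_t=(X^TX)^{-1/2}v_t .$$

Then $z\sim N(\theta,I_Q)$, and $\theta=0$ means that the source is perfect. A prediction $v_t^T\mu+\sigma p_t$ has mean square prediction error $\sigma^2\{1+E(p_t-x_t^T\theta)^2\}$. SL corresponds to $p_t=u_t:=x_t^Tz$.

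A *design* is a nonrandom finite sequence $x_1,\ldots,x_n$. Write

$$\Gamma_t=\sum_{i\le t}x_ix_i^T,\qquad \Gamma=\Gamma_n,\qquad T=\operatorname{tr}\Gamma,\qquad B=\theta^T\Gamma\theta,$$

and let $\|\Gamma\|$ denote the operator norm. The cumulative estimation error and the gain over SL are

$$R(\theta)=\sum_{t\le n}E_\theta(p_t-x_t^T\theta)^2,\qquad G(\theta)=T-R(\theta).$$

Negative transfer means $G(\theta)<0$.

When $X^TX=n_{tr}I$, the nonsparse BPT estimator is $(\hat w+\lambda\mu)/(1+\lambda)$. We use this family as the benchmark for every $X$. Its error is $(T+\lambda^2B)/(1+\lambda)^2$, so negative transfer occurs exactly when $\lambda(B-T)>2T$. For $B>T$, this is the threshold in [1, Theorem 2]. The best $\lambda\in[0,\infty]$, chosen with knowledge of $\theta$ and the whole design, has error $TB/(T+B)$. We call

$$R(\theta)-\frac{TB}{T+B}$$

the *regret*.

Suppose that the design is known in advance and $T>2\|\Gamma\|$. Stein's identity [16] and Jensen's inequality give the classical bound

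$$G(\theta)\ge\frac{(T-2\|\Gamma\|)^2}{T+B}\qquad\text{for }\ p_t=\Big(1-\frac{T-2\|\Gamma\|}{z^T\Gamma z}\Big)u_t; \tag{1}$$

see [3] and [7, Theorems 2.1 and 2.2]. In that case there is no negative transfer, and the regret is at most $4\|\Gamma\|$.

*Definition (Safe Sequential Rule):* A *sequential rule* is a sequence of measurable functions $p_t(z;x_1,\ldots,x_t)$. It is *$h$-safe* if $G(\theta)\ge-h$ for every $\theta$ and every design. It is a *fixed model* if $p_t=x_t^T\hat\theta(z)$ for one estimator $\hat\theta$.

Every prefix of a design is a design, so safety holds at all times. By sufficiency and Jensen's inequality, nothing is gained by randomizing or by using more of $y$ than $z$. Our lower bounds therefore cover validation-based tuning and the use of any further fixed sources.

## IV. DEVELOPMENT OF AN OPTIMAL SEQUENTIAL APPROACH

### A. Unavoidable Risk of Negative Transfer

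We begin with fixed models, the class that contains BPT and PTL.

***Theorem 1 (Fixed Models):*** If $E_0\|\hat\theta\|^2\le Q/2$, there are $\theta$ and a unit vector $x$ such that

$$E_\theta\{x^T(\hat\theta-\theta)\}^2\ge\sqrt Q/33 .$$

Conversely, the fixed model $\hat\theta=z\,1\{\|z\|^2>Q+2\}$ satisfies $R(0)\le T/2$ and $G(\theta)\ge-18\sqrt Q\,\|\Gamma\|$ for every $\theta$ and every design.

The proof is in Appendix A. SL has error one on the recording $x$, so no choice of tuning or screening can make an effective fixed model safe in high dimension.

Sequential rules cannot be exactly safe either, unless they coincide with SL. Admissibility of the one-dimensional normal mean estimator [17] forces a $0$-safe rule to use $p_1=u_1$. The first gain is then identically zero, which forces $p_2=u_2$, and so on. The next theorem shows how slowly a positive tolerance removes this obstacle.

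***Theorem 2 (Cost of the Guarantee):*** Let $1\le m\le Q$ and $0<h\le1$. For every $h$-safe sequential rule, there is a design $x_1,\ldots,x_m$ with $T\ge m$, and with all $m$ singular values in $[2/3,2]$, on which

$$G(0)\le600^m\,h^{1/10}.$$

The proof is in Appendix B. On these designs, the rule in (1) gains at least $T-16$ at $\theta=0$ once $m>8$. A safe sequential rule gains almost nothing until $m$ is of order $\log(1/h)$.

The construction gives each new recording a random overlap with all earlier ones. Shrinking on the new recording is safe only if earlier gains cover its harm along an entire line of parameter values. The random overlap prevents the rule from preparing for that line.

A second cost remains even when safety is not required.

***Theorem 3 (Cost of Learning the Weight):*** Let $1\le k\le Q$ be an integer. For every sequential rule, there are $\theta$ and an orthonormal design of length $\lceil k/2\rceil$ on which the regret is at least $\log(ek)/3000$.

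The proof is in Appendix C.

### B. GST—A Guarded Sequential Transfer Rule

Theorem 2 suggests that the amount of transfer should start near zero and grow exponentially. Equation (1) suggests that it should eventually grow like $T$. The constant $A_t$ in Algorithm 1 behaves in both ways.

---

**Algorithm 1** Guarded Sequential Transfer (GST)

**Input:** $X$, $\hat w$, $\sigma$, source vector $\mu$, parameters $0<h\le L$.

**Output:** a prediction $\hat y_t$ for each recording $v_t$.

**Initialization:** $P_0=hL$ and $D_0=L$.

**For** $t=1,2,\ldots$:

1. Compute $\tau_t=v_t^T(X^TX)^{-1}v_t$ and $u_t=v_t^T(\hat w-\mu)/\sigma$.
2. If $\|\Gamma_t\|>L$, use SL from this recording on.
3. Let $A_t$ be the positive root of $A_t^2+6LA_t=P_{t-1}$.
4. Set $D_t=D_{t-1}+u_t^2$ and $P_t=P_{t-1}+2A_t\tau_t$.
5. Output $\hat y_t=v_t^T\hat w-(A_t/D_t)\,v_t^T(\hat w-\mu)$.

---

***Theorem 4 (Guarantee for GST):***

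a) GST is $h$-safe. For every $\theta$ and every design with $\|\Gamma\|\le L$, its regret is at most

$$8L\log(1+7T/h)+2L .$$

b) A restarted version that takes no parameter $L$ is also $h$-safe. On every design with $\|\Gamma\|\ge h$, its regret is at most $\|\Gamma\|\{64\log(1+7T/h)+8\}$.

c) Suppose that $\sigma$ is unknown and $\nu=n_{tr}-Q\ge1$. If $\sigma^2$ is replaced by $\|y-X\hat w\|^2/(\nu+2)$, GST remains $h$-safe, and the bound in a) increases by at most $2T/(\nu+2)$.

The proof is in Appendix D. Its main difficulty is that the weight $A_t/D_t$ depends on past values $u_i$ that are correlated with $u_t$. The resulting terms in Stein's identity have no fixed sign, but they can be made to telescope.

## V. CONSEQUENCES FOR TELEMONITORING

Rescaling all recordings rescales errors and tolerances by the same factor, so we normalize to $\|\Gamma\|\le1$. Let $\mathcal R(k,h)$ be the infimum, over $h$-safe sequential rules, of the worst regret over all $\theta$ and all designs with $\|\Gamma\|\le1$ and $T\le k$.

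***Corollary 1 (Minimax Regret):*** There are absolute constants $c,C>0$ such that, for all integers $1\le k\le Q$ and all $0<h\le1$,

$$c\min\{k,\log(ek/h)\}\le\mathcal R(k,h)\le C\min\{k,\log(ek/h)\}.$$

*Proof:* SL has regret at most $k$, and Theorem 4 with $L=1$ gives the other upper bound.

For the lower bound, note that if $p$ is $h$-safe, then

$$\tilde p_t(z;x_1,\ldots,x_t)=2p_t(z;x_1/2,\ldots,x_t/2) \tag{2}$$

is $4h$-safe. Let $m=\min\{k,\lfloor\log(1/(4h))/71\rfloor\}$. If $m\ge1$, Theorem 2 gives a design on which $\tilde p$ gains at most $1/2$ at $\theta=0$. The halved design has $\|\Gamma\|\le1$ and $T\le k$, and on it $p$ has regret at least $m/8$. Theorem 3 also gives $\mathcal R(k,h)\ge\log(ek)/3000$. The larger of these two bounds has the stated order. ∎

Call a method *$k$-effective* if $R(0)\le T/2$ on every design with $\|\Gamma\|\le1$ and $T\ge k$. Its *worst-case negative transfer* is the supremum of $\max\{-G(\theta),0\}$ over all $\theta$ and all designs with $\|\Gamma\|\le1$.

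***Corollary 2 (Value of Seeing the Test Design):*** Let $k$ be an integer larger than an absolute constant, and let $Q\ge4k$. The infimum of the worst-case negative transfer over $k$-effective methods is as follows.

| Use of the test design | Worst-case negative transfer |
|---|---|
| Known in advance | $0$ |
| Revealed sequentially | $e^{-\Theta(k)}$ |
| Ignored (fixed model) | $\Theta(\sqrt Q)$ |

*Proof:* The first row is classical. Use (1) when $T\ge k$ and SL otherwise.

For the second row, GST with $L=1$ and $h=e^{-k/20}$ has $R(0)\le8\log(8T)+0.4k+2$. This is at most $T/2$ when $T\ge k$ and $k$ is large. Conversely, take a $k$-effective sequential rule whose worst-case negative transfer is at most $h\in(0,1/4]$. Reverting to SL once $\|\Gamma_t\|>1$ makes it $h$-safe. Apply Theorem 2 to (2) with $m=4k$. The halved design has $T\ge k$, so effectiveness requires $600^{4k}(4h)^{1/10}\ge2k$. Hence $h\ge600^{-40k}/4$.

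For the third row, effectiveness on the standard basis gives $E_0\|\hat\theta\|^2\le Q/2$. Both bounds then follow from Theorem 1. ∎

## VI. CONCLUSION

We studied how far the protection against negative transfer sought in [1] can be taken in Gaussian linear regression when test recordings arrive sequentially. Better tuning of a fixed model cannot provide a dimension-free guarantee together with a halving of the error. A sequential rule can, and its tolerance can be exponentially small in the effective rank $T/\|\Gamma\|$ at which the halving is required. The price is a logarithmic regret, whose order we determined.

Our guarantees concern expected error, and GST competes with shrinkage toward one source vector. The sharp constants remain open, as do the optimal regret against the best of many sources and the sparse case with $Q>n_{tr}$.

## APPENDIX

### A. Proof of Theorem 1

We use the standard second-moment calculation for a mixture of alternatives. Let $\omega$ and $\omega'$ be independent and uniform on $\{\pm Q^{-1/2}\}^Q$, and let $r^2=\sqrt Q/2$. The likelihood ratio of $\theta=r\omega$ to $\theta=0$ is $\mathcal L_\omega=\exp(r\omega^Tz-r^2/2)$. We have

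$$E_0\|E_\omega(\omega\mathcal L_\omega)\|^2=E\big[\omega^T\omega'e^{r^2\omega^T\omega'}\big]=\tanh(r^2/Q)\cosh^Q(r^2/Q)\le\frac{r^2}{Q}e^{1/8}.$$

By the Cauchy–Schwarz inequality,

$$E_\omega E_{r\omega}[\omega^T\hat\theta]=E_0\big[\hat\theta^TE_\omega(\omega\mathcal L_\omega)\big]\le re^{1/16}/\sqrt2<0.753\,r .$$

For some $\omega$, the choice $x=\omega$, $\theta=r\omega$ therefore has squared bias at least $(0.247r)^2\ge\sqrt Q/33$.

For the converse, rotation invariance gives $R(0)=T\,P(\chi^2_{Q+2}>Q+2)$. This is at most $T/2$ because the median of a chi-square distribution is below its mean. With $b=\|\theta\|^2$,

$$R(\theta)\le T+\|\Gamma\|\,b\,P_\theta(\|z\|^2\le Q+2).$$

The claim is immediate if $b\le4\sqrt Q$. Otherwise, Chebyshev's inequality gives

$$b\,P_\theta(\|z\|^2\le Q+2)\le\frac{b(2Q+4b)}{(b-2)^2}\le\frac{8Q}{b}+16\le18\sqrt Q .\qquad∎$$

### B. Proof of Theorem 2

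As in Blyth's method [17], we integrate the gain against measures of large total mass. Here we need one measure for each time, and they must form a decreasing chain. All designs and parameters are supported on the first $m$ coordinates.

Let $\kappa=1/27$ and $\ell,\epsilon>0$. Let $\phi_v$ be the $N(0,v)$ density, and define

$$\psi_v(a)=\frac1{\sqrt{2\pi v}}\exp\Big(-\frac{a^2}{2(v+\ell^2)}\Big),\qquad F(v)=\Big(1+\frac{\ell^2}{v}\Big)^{3/4}.$$

Thus $\psi_v\ge\phi_v$, and $\psi_v$ is a multiple of $\phi_{v+\ell^2}$. For $0\le i\le t\le m$, let

$$V_{i,t}=\epsilon^2+\sum_{j>t}\kappa^{j-i}\theta_j^2,\qquad V_t=V_{t,t}.$$

***Lemma 1:*** For every $1\le t\le m$,

$$M_t:=\int\prod_{i\ge t}\psi_{V_i}(\theta_i)\,d\theta_t\cdots d\theta_m\le M:=41^mF(\epsilon^2).$$

*Proof of Lemma 1:* Subadditivity of the power $3/4$ gives

$$F(\kappa(v+a^2))\le\kappa^{-3/4}\{1+\ell^{3/2}(v+a^2)^{-3/4}\}.$$

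We also have $\int\psi_v=(1+\ell^2/v)^{1/2}\le F(v)$, $\psi_v\le(2\pi v)^{-1/2}$, and $\int(v+a^2)^{-3/4}da\le6v^{-1/4}$. Hence

$$\int\psi_v(a)F(\kappa(v+a^2))\,da\le27^{3/4}\Big(1+\frac6{\sqrt{2\pi}}\Big)F(v)\le41F(v). \tag{3}$$

The function $F$ is decreasing, and $V_{i-1}\ge\kappa(V_i+\theta_i^2)$. Insert the factor $F(V_{t-1})\ge1$ into the integral, and apply (3) to $\theta_t,\ldots,\theta_m$ in this order. Since $V_m=\epsilon^2$, the lemma follows. ∎

The rest of the proof has four steps.

*1) Construct the Chain:* Let $H$ be a strictly upper triangular $m\times m$ matrix with independent entries $H_{ij}\sim N(0,\kappa^{j-i})$, $i<j$. Put

$$x_t=(I-H)^{-1}e_t .$$

This vector depends only on the leading $t\times t$ block $H^{(t)}$. Its $t$th coordinate is one, and its later coordinates vanish. Define

$$\pi_t(H^{(t)},\theta)=\prod_{i<t}\phi_{V_{i,t}}\Big(\theta_i-\sum_{i<j\le t}H_{ij}\theta_j\Big)\prod_{i\ge t}\psi_{V_i}(\theta_i).$$

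Integrating $\theta_1,\ldots,\theta_{t-1}$ in this order shows that $\int\pi_t\,d\theta=M_t$ for every $H$.

Now average $\pi_{t+1}$ over column $t+1$ of $H$. Each entry of that column occurs in exactly one factor. Gaussian convolution changes the variance of factor $i\le t$ from $V_{i,t+1}$ to $V_{i,t+1}+\kappa^{t+1-i}\theta_{t+1}^2=V_{i,t}$. Therefore

$$E[\pi_{t+1}\mid H^{(t)}]=\pi_t\,\frac{\phi_{V_t}(\theta_t)}{\psi_{V_t}(\theta_t)}\le\pi_t .$$

Put $\rho_m=\pi_m$, and $\rho_t=\pi_t-E[\pi_{t+1}\mid H^{(t)}]$ for $t<m$. Then

$$\rho_t\ge0,\qquad \sum_{n\ge t}E[\rho_n\mid H^{(t)}]=\pi_t. \tag{4}$$

*2) Bound Each Gain:* Let $g_t=\|x_t\|^2-E_\theta(p_t-x_t^T\theta)^2$, and let $G_n=\sum_{t\le n}g_t$. Because the rule is sequential, $g_t$ is a function of $H^{(t)}$ and $\theta$ only. Write $\langle f\rangle=E_H\int f\,d\theta$. Safety gives $|g_t|\le h+\sum_{i\le t}\|x_i\|^2$, a polynomial in $H$. Hence $\langle|g_t|\pi_t\rangle<\infty$.

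Fix $H^{(t)}$ and write $\theta=\theta^\circ+ax_t$ with $\theta^\circ_t=0$. Since $(I-H)x_t=e_t$, the only factor of $\pi_t$ that varies with $a$ is $\psi_{V_t}(a)$. Under $\pi_t/M_t$, the conditional law of $a$ given $\theta^\circ$ is thus $N(0,V_t+\ell^2)$. Even if $\theta^\circ$ is revealed, the posterior variance of $x_t^T\theta$ given $z$ is

$$\frac{\|x_t\|^4}{\|x_t\|^2+(V_t+\ell^2)^{-1}}\ge\|x_t\|^2-\ell^{-2}.$$

It follows that $\langle g_t\pi_t\rangle\le M/\ell^2$. By (4),

$$\sum_{n=1}^m\langle(G_n+h)\rho_n\rangle=\sum_{t=1}^m\langle g_t\pi_t\rangle+hM_1\le M\Big(\frac m{\ell^2}+h\Big). \tag{5}$$

*3) Select a Design:* By safety, every integrand on the left of (5) is nonnegative, so we may keep only $n=m$. The function $\rho_m$ dominates the density of $\theta=\epsilon(I-H)^{-1}\eta$, where $\eta\sim N(0,I_m)$ is independent of $H$. For this random $\theta$,

$$E[G_m(\theta)+h]\le M(m/\ell^2+h).$$

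Consider the event that $|H_{ij}|\le3^{-(j-i)}$ for all $i<j$ and $|\eta_i|\le1$ for all $i$. By Chebyshev's inequality, a given row of $H$ violates its condition with probability at most $\sum_{d\ge1}3^{-d}=1/2$. Also, $P(|\eta_i|\le1)>2/3$. By independence, the event has probability at least $3^{-m}$.

On this event, all absolute row and column sums of $H$ are at most $1/2$, so $\|H\|\le1/2$. The design then has singular values in $[2/3,2]$ and $m\le T\le4m$. Consequently, there are such a design and a $\theta$ with $\|\theta\|\le\delta:=2\epsilon\sqrt m$ for which

$$G(\theta)+h\le123^mF(\epsilon^2)(m/\ell^2+h). \tag{6}$$

*4) Move to the Perfect Source:* We claim that

$$G(0)\le G(\theta)+51m\delta. \tag{7}$$

This is trivial if $\delta>1$, since $G(0)\le4m$ and $G(\theta)\ge-1$. Suppose that $\delta\le1$, and let $f(\vartheta)=E_\vartheta\sum_tp_t^2$. Safety gives $R\le5m$ everywhere. For $\|\vartheta\|\le1$, it follows that $f(\vartheta)\le(\sqrt{5m}+2)^2\le18m$.

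The function

$$e^{\|\vartheta\|^2/2}f(\vartheta)=E_0\Big[e^{\vartheta^Tz}\sum_tp_t^2\Big]$$

is convex. It equals $R(0)$ at zero and is at most $30m$ on the unit ball. Hence $f(\theta)\le R(0)+30m\delta$, and

$$R(\theta)\le\big(\sqrt{f(\theta)}+2\delta\big)^2\le f(\theta)+21m\delta\le R(0)+51m\delta .$$

This proves (7).

Finally, take $\ell^2=1/h$ and $\epsilon=h^{1/10}$, so that $F(\epsilon^2)\le2^{3/4}h^{-9/10}$. Then (6) and (7) give

$$G(0)\le\{2^{3/4}(m+1)123^m+102m^{3/2}\}h^{1/10}\le600^mh^{1/10}.\qquad∎$$

### C. Proof of Theorem 3

The rule sees all of $z$ from the start, so the part of $z$ that belongs to future recordings must be made uninformative.

Let $n=\lceil k/2\rceil$. Split the first $2n-1\le Q$ coordinates into one line and $n-1$ planes. Let $x_1$ be a unit vector on the line. For $t\ge2$, draw $x_t$ uniformly from the unit circle of its own plane, and let $x_t^\perp$ be its rotation by a right angle. Draw $s$ uniformly from $[1/2,1]$, and set

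$$\theta=\sum_{t\le n}a_tx_t+\sum_{2\le t\le n}b_tx_t^\perp,\qquad a_t\sim N(0,s^{-1}-1),\quad b_t\sim N(0,W-1).$$

All draws are independent given $s$, and $W>1$ will tend to infinity.

Given $s$, the design, and $z$, the law of $a_t$ is $N((1-s)u_t,1-s)$. By concavity, $E[nB/(n+B)\mid s]\le n(1-s)$. The average regret is therefore at least

$$\sum_{t\le n}E\{p_t-(1-s)u_t\}^2\ge\sum_{t\le n}E\big[1\{|u_t|\ge1\}(\hat s_t-s)^2\big], \tag{8}$$

where $\hat s_t$ is $1-p_t/u_t$ clipped to $[1/2,1]$.

At time $t$, the rule does not know $x_j$ for $j>t$. The component of $z$ in plane $j$ is rotation invariant. Its squared length divided by $W$ has the law of $\xi^2+\xi'^2/(sW)$, with $\xi$ and $\xi'$ independent standard normals. By continuity of translation in $L^1$, this law tends to $\chi_1^2$ in total variation as $W\to\infty$, uniformly in $s$.

The integrands on the right of (8) are bounded. Up to an error that vanishes as $W\to\infty$, we may thus replace these components by variables independent of $(s,u_1,\ldots,u_t)$. The rule's other inputs, apart from $u_1,\ldots,u_t$, already have this independence. After conditioning on all of them, $\hat s_t$ is a function of $t$ independent $N(0,1/s)$ variables $u_1,\ldots,u_t$.

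Let $f_s$ be their joint density, and let $d=1/(4\sqrt t)$. The Kullback–Leibler divergence of $f_s$ from $f_{s+d}$ is at most $td^2$. Pinsker's inequality gives

$$\int_{|u_t|\ge1}\min(f_s,f_{s+d})\ge0.317-32^{-1/2}>1/8 .$$

Pair $s$ with $s+d$ for $s\in[1/2,1-d]$, an interval of length at least $1/4$. Since $(\hat s_t-s)^2+(\hat s_t-s-d)^2\ge d^2/2$, the $t$th term of (8) is at least

$$\frac14\cdot\frac{d^2}2\cdot\frac18-o(1)=\frac1{1024\,t}-o(1).$$

Finally, $\log(ek)\le2.7\sum_{t\le n}1/t$. For large $W$, the average regret exceeds $\log(ek)/3000$, and so does the regret for some $\theta$ and design. ∎

### D. Proof of Theorem 4

Recordings predicted by SL contribute no gain, so it suffices to consider designs with $\|\Gamma\|\le L$. Then $\tau_t=\|x_t\|^2\le L$. The sequence $A_t$ is nonrandom and nondecreasing. Write $A=A_{n+1}$, the positive root of $A^2+6LA=P_n$. We need two lemmas.

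***Lemma 2:*** Let $f_t=A_tu_t/D_t$ and $S_t=2x_t^T\nabla_zf_t-f_t^2$. For every $z$ and every constant initial value $D_0>0$,

$$\sum_{t\le n}S_t\ge\frac{A^2}{D_n}-\frac{P_0}{D_0}.$$

*Proof of Lemma 2:* We have $D_t=D_0+z^T\Gamma_tz$. Let $r_t=\|\Gamma_tz\|^2$, so that $r_t\le LD_t$. The identity $\Gamma_{t-1}z=\Gamma_tz-u_tx_t$ gives

$$2u_tx_t^T\Gamma_tz=r_t-r_{t-1}+\tau_tu_t^2 .$$

Differentiating $f_t$ and substituting this identity, we obtain

$$S_t=\frac{2A_t\tau_t}{D_t}-\frac{2A_t(r_t-r_{t-1})}{D_t^2}-\frac{(A_t^2+2A_t\tau_t)u_t^2}{D_t^2}.$$

Set $A_0=r_0=0$, and define

$$\Phi_t=\frac{P_t}{D_t}-\frac{2A_tr_t}{D_t^2},\qquad \Delta_t=\frac1{D_{t-1}}-\frac1{D_t}.$$

Then

$$S_t-\Phi_t+\Phi_{t-1}=P_{t-1}\Delta_t+2r_{t-1}\Big(\frac{A_t}{D_t^2}-\frac{A_{t-1}}{D_{t-1}^2}\Big)-(A_t^2+2A_t\tau_t)\frac{u_t^2}{D_t^2}.$$

Since $A_{t-1}\le A_t$ and $D_{t-1}^{-2}-D_t^{-2}\le2\Delta_t/D_{t-1}$, the middle term is at least $-4LA_t\Delta_t$. Also, $u_t^2/D_t^2\le\Delta_t$. Hence

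$$S_t-\Phi_t+\Phi_{t-1}\ge(P_{t-1}-A_t^2-6LA_t)\Delta_t=0 .$$

Sum over $t$, and use $\Phi_n\ge(P_n-2LA)/D_n\ge A^2/D_n$. ∎

***Lemma 3:*** $A\ge T-4L\log(1+7T/h)$.

*Proof of Lemma 3:* Put $d=A_{t+1}-A_t\ge0$ and $q=d/A_t$. The recursion for $P_t$ is equivalent to

$$\tau_t=d+q(3L+d/2).$$

Thus $d\le\tau_t$ and $d\le L(1-3q)$, and in particular $q\le1/3$. It follows that

$$\tau_t-d\le\frac{Lq(7-3q)}2\le4L\Big(q-\frac{q^2}2\Big)\le4L\log\frac{A_{t+1}}{A_t}.$$

Summing gives $T\le A+4L\log(A/A_1)$, while $d\le\tau_t$ gives $A\le A_1+T$. Finally, $A_1(A_1+6L)=hL$ and $h\le L$ imply $A_1\ge h/7$. ∎

*1) Part a):* GST predicts $p_t=u_t-f_t$, where $f_t$ is smooth and bounded with bounded gradient. Stein's identity [16] states that $E[f_t\,x_t^T(z-\theta)]=E[x_t^T\nabla f_t]$. Hence $G(\theta)=E\sum_tS_t$. Lemma 2 with $D_0=L$ and Jensen's inequality give

$$G(\theta)\ge\frac{A^2}{L+T+B}-h\ge-h .$$

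Let $s=T/(T+B)\le1$. By Lemma 3,

$$\frac{A^2}{L+T+B}\ge2sA-s^2(L+T+B)\ge\frac{T^2}{T+B}-8L\log(1+7T/h)-L. \tag{9}$$

The regret equals $T^2/(T+B)-G(\theta)$, and $h\le L$. This proves a).

*2) Part b):* Let epoch $0$ consist of the times with $\|\Gamma_t\|\le h$. For $j\ge1$, let epoch $j$ consist of the times with $2^{j-1}h<\|\Gamma_t\|\le2^jh$. In epoch $j$, run a fresh copy of GST on the recordings of that epoch, with $L=2^jh$ and tolerance $2^{-j-1}h$. The tolerances sum to at most $h$, so the rule is $h$-safe.

Allowing a separate $\lambda$ in each epoch can only lower the benchmark error. The total regret is therefore at most the sum of the epoch regrets. If $\|\Gamma\|\ge h$, the last epoch $J$ satisfies $2^Jh\le2\|\Gamma\|\le2T$. By a), the regret is at most

$$\sum_{j\le J}2^jh\{8\log(1+28T^2/h^2)+2\}\le4\|\Gamma\|\{16\log(1+7T/h)+2\}.$$

*3) Part c):* Let $\zeta$ be the ratio of the variance estimate to $\sigma^2$. It has the law of $\chi_\nu^2/(\nu+2)$ and is independent of $z$. The modified rule is $p_t=u_t-\zeta f_t$, with $f_t$ computed from $D_0=\zeta L$.

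Let $E'$ denote expectation under the law reweighted by $\zeta/E\zeta$. Under this law, $\zeta$ is distributed as $\chi^2_{\nu+2}/(\nu+2)$, so $E'\zeta=1$. For fixed $z$, the quantity $f_t^2$ is nonincreasing in $\zeta$. Hence $E'[\zeta f_t^2]\le E'[f_t^2]$, that is, $E[\zeta^2f_t^2]\le E[\zeta f_t^2]$.

Stein's identity given $\zeta$, followed by Lemma 2 and Jensen's inequality under $E'$, now yields

$$G(\theta)\ge E\Big[\zeta\sum_tS_t\Big]\ge A^2E\Big[\frac\zeta{D_n}\Big]-h\ge\frac\nu{\nu+2}\cdot\frac{A^2}{L+T+B}-h .$$

Safety is immediate. The regret bound follows from (9) and $T^2/(T+B)\le T$. ∎
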